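# Belief propagation multigrid for separable systems on arbitrary tensor-product grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use Gaussian inference to choose the coarse grids of a multigrid method, and Gaussian belief propagation along grid lines as its smoother. For every Kronecker sum of irreducible tridiagonal $M$-matrices, symmetric or not, the resulting V-cycle has linear cost, including its setup. It contracts the error in the symmetrized energy norm by a factor that depends only on the number of space dimensions. Nothing is assumed about mesh grading, anisotropy, coefficient jumps or the Péclet number. As a preconditioner, the cycle gives linear work per digit for uniformly elliptic equations on every tensor-product mesh. We also prove maximum-norm bounds for convection-dominated problems, including nonseparable Lipschitz flows whose components are bounded below by a positive constant. Finally, we show that line relaxation with tensor-product coarsening by a fixed factor cannot converge uniformly on all meshes.

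## 1 Introduction

Discretization of an elliptic equation produces a sparse system
$$\mathbf A\mathbf x=\mathbf b \tag{1}$$
with $N$ unknowns. Multigrid aims to reduce the error by a fixed factor in $O(N)$ operations. It is called robust if that factor survives stretching of the mesh, anisotropy and strong convection [1].

Statistical inference offers another way to think about (1). Gaussian belief propagation (GaBP) computes the solution as the mean of a graphical model [2]. Fanaskov [3] extended GaBP to nonsymmetric matrices and used it as a multigrid smoother. That work reports good convergence for anisotropy, boundary layers, inner layers and stretched grids, and suggests that inference may lead to better solvers. It contains no convergence theorem for the multigrid method.

These four test problems have a common structure. Their matrices are *separable*:
$$\mathbf A=\sigma\mathbf I+\sum_{k=1}^d\mathbf I\otimes\cdots\otimes\mathbf T_k\otimes\cdots\otimes\mathbf I,\qquad \sigma\ge0. \tag{2}$$
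Here $\mathbf T_k$ is a nonsingular tridiagonal $M$-matrix of order $n_k$ with negative sub- and superdiagonal entries, and $N=n_1\cdots n_d$. We ask whether one multigrid method can be robust on this entire class.

Existing theory covers special cases. Anisotropy with a fixed strong direction is analyzed in [4, 5]. The closest result is due to Börm and Hiptmair [6], who allow one direction to be singular provided the other is a regular elliptic problem. Particular weights and graded meshes are treated in [7, 8, 9]. For dominant convection there are results for a constant grid-aligned flow [10] and for layer-adapted meshes [11]. We know of no uniform multigrid theorem in which all directions are arbitrary.

Our answer uses inference to select the coarse grids. The contributions are as follows.

- We construct a V-cycle of linear cost whose contraction factor, in the energy norm defined in Section 2.1, depends only on $d$ throughout the class (2) (Theorem 1).
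- We deduce linear work per digit for nonseparable matrices that are coercive and bounded in that norm (Corollary 1).
- We show that, with line relaxation, a tensor-product coarse grid sometimes cannot omit even two lines (Theorem 2).
- We bound the work needed for maximum-norm accuracy, both for separable matrices with nonnegative row sums in each factor and for a class of nonseparable flows (Theorem 3).

Several ingredients are borrowed. The reduction to one dimension by eigenvectors is from [6]. Relaxing only the basis functions that change between levels is standard in adaptive multigrid [12], and our argument belongs to the theory of subspace corrections [13]. Interpolation by conditional expectation appears in [14], coarsening by Gaussian processes in [15], and mesh-dependent semicoarsening in [16]. Our selection rule is a greedy form of the integrated variance criterion of experimental design [17]. The main new point is that this rule supplies all the estimates a V-cycle needs, with absolute constants.

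Section 2 constructs the coarse grids and Section 3 presents the solver. Section 4 treats convection, Section 5 gives examples and comparisons, and Section 6 concludes. The theorems are proved in the appendices. We count exact arithmetic operations, comparisons and extractions of a binary exponent.

## 2 Coarse grids from Gaussian inference

### 2.1 A nonsymmetric matrix as a Gauss–Markov chain

Let $\mathbf T$ be one of the factors in (2), of order $n$. Choose $\pi_i>0$ with $\pi_iT_{i,i+1}=\pi_{i+1}T_{i+1,i}$, and put $\mathbf u=\mathbf T^{-1}(\mathbf e_1+\mathbf e_n)>0$. With $\boldsymbol\Pi=\operatorname{diag}(\pi)$ and $\mathbf U=\operatorname{diag}(\mathbf u)$, define
$$\mathbf K=\mathbf U\boldsymbol\Pi\mathbf T\mathbf U,\qquad \mathbf M=\mathbf U\boldsymbol\Pi\mathbf U .$$
The matrix $\mathbf K$ is symmetric. Its first and last row sums are positive and the others vanish. Hence
$$K(v):=v^T\mathbf Kv=\sum_{i=1}^{n+1}c_i(v_i-v_{i-1})^2,\qquad c_i>0,\quad v_0=v_{n+1}=0 .$$

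Set $t_0=0$ and $t_i=t_{i-1}+1/c_i$. We call $t_1,\dots,t_n$ the *nodes* and identify $v$ with the piecewise linear function satisfying $v(t_i)=v_i$. Then
$$K(v)=\int v'(t)^2\,dt,\qquad M(v):=v^T\mathbf Mv=\sum_{\text{nodes }q}m_qv(q)^2$$
with masses $m_q>0$. The Gaussian distribution with precision matrix $\mathbf K$ is thus a Brownian bridge sampled at the nodes.

Apply this transformation in every direction, and from now on write $\boldsymbol\Pi=\bigotimes_k\boldsymbol\Pi_k$ and $\mathbf U=\bigotimes_k\mathbf U_k$. For $d\ge2$, the substitution $\mathbf x=\mathbf U\mathbf v$ turns (1) into
$$\mathcal A\mathbf v=\mathbf f,\qquad \mathcal A=\mathbf U\boldsymbol\Pi\mathbf A\mathbf U=\mathbf K\otimes\mathbf M'+\mathbf M\otimes\mathbf K' . \tag{3}$$
Here $\mathbf K,\mathbf M$ belong to the first direction, $\mathbf M'=\bigotimes_{k\ge2}\mathbf M_k$, and $\mathbf K'$ is the analogue of $\mathcal A$ for the remaining directions.

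The *energy norm* of an error $\mathbf e$ in (1) is
$$\|\mathbf e\|_{\mathbf A}=(\mathbf e^T\boldsymbol\Pi\mathbf A\mathbf e)^{1/2}.$$
It equals the $\mathcal A$-norm of the corresponding error in (3). For symmetric $\mathbf A$ we may take $\boldsymbol\Pi=\mathbf I$.

### 2.2 Coarsening from the inference perspective

A *cell* is an open interval $J=(a,b)$ with endpoints among the $t_i$. Suppose the bridge has been observed at $a$ and $b$. Its conditional variance at $p\in J$ is
$$g_J(p)=\frac{(p-a)(b-p)}{b-a}.$$
Let $\psi_{J,p}$ be the hat function supported on $J$ with value $1$ at $p$. An observation at $p$ lowers the weighted total variance $\sum_qm_q\operatorname{Var}v(q)$ by
$$f_J(p)=g_J(p)\sum_{q\in J}m_q\,\psi_{J,p}(q)^2 . \tag{4}$$
Let $\tau(J)$ be the maximum of $f_J$ over the nodes in $J$, or zero if there are none. The *split point* of $J$ is the leftmost maximizing node. One forward and one backward pass of partial sums evaluate (4) at all nodes of a cell.

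For $\ell\in\mathbb Z$, start with $(t_0,t_{n+1})$ and keep dividing every cell with $\tau(J)>4^{-\ell}$ at its split point. The split points used form the grid $X_\ell$. These grids are nested. They are empty for sufficiently negative $\ell$ and contain all nodes for sufficiently large $\ell$. By construction,
$$\tau(J)\le4^{-\ell}\ \text{ for each cell }J\text{ of }X_\ell,\qquad \tau(I)>4^{-\ell}\ \text{ for its parent }I,\text{ if any}. \tag{5}$$

Let $\varphi_p^\ell$, $p\in X_\ell$, be the nodal hat functions of this grid, and let $V_\ell$ be their span. A hat has *level* $\ell$ if it is a hat of $X_\ell$ but not of $X_{\ell-1}$. List all hats as
$$\varphi_1,\dots,\varphi_m$$
in order of decreasing level, with any order inside a level. A new grid point changes at most three hats, so $m\le3n$, however many levels there are.

## 3 Multigrid with a line GaBP smoother

### 3.1 GaBP on a line

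For a tridiagonal system $\mathbf S\mathbf y=\mathbf r$, the forward messages of nonsymmetric GaBP [3] can be written as
$$\Lambda_{i\to i+1}=-\frac{S_{i+1,i}S_{i,i+1}}{S_{ii}+\Lambda_{i-1\to i}},\qquad \mu_{i\to i+1}=-\frac{S_{i+1,i}(r_i+\mu_{i-1\to i})}{S_{ii}+\Lambda_{i-1\to i}} .$$
The backward messages are their mirror images, and messages from outside the line are zero. After one pass each way,
$$y_i=\frac{r_i+\mu_{i-1\to i}+\mu_{i+1\to i}}{S_{ii}+\Lambda_{i-1\to i}+\Lambda_{i+1\to i}} .$$
This is Gaussian elimination from both ends. It is exact, has linear cost, and does not break down for nonsingular $M$-matrices.

### 3.2 The algorithm

Number the directions so that $n_d$ is largest. On the subspace $\varphi\otimes\mathbb R^{N/n_1}$, the Galerkin matrix of (3) is
$$K(\varphi)\mathbf M'+M(\varphi)\mathbf K' .$$
Up to a scalar factor, this is a problem of the same type in dimension $d-1$, with a larger $\sigma$. The grids do not depend on $\sigma$.

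> **Algorithm 1. V-cycle for $\mathcal A\mathbf v=\mathbf f$.**
>
> If $d=1$, solve by GaBP. Otherwise, for $j=1,\dots,m$:
> 1. Compute $\mathbf r=(\varphi_j\otimes\mathbf I)^T(\mathbf f-\mathcal A\mathbf v)$.
> 2. Apply Algorithm 1 once, from zero, to $\big(K(\varphi_j)\mathbf M'+M(\varphi_j)\mathbf K'\big)\mathbf y=\mathbf r$.
> 3. Set $\mathbf v\leftarrow\mathbf v+\varphi_j\otimes\mathbf y$.

As usual, the implementation restricts residuals on the way down and interpolates corrections on the way up. For $d=2$ it is a semicoarsening V-cycle with one presmoothing sweep and at most $3n_1$ line solves.

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. For every matrix of the form (2), the setup of Algorithm 1 takes $O(dN)$ operations, one cycle takes $O(3^dN)$ operations, and*
$$\|\mathbf e_{\rm new}\|_{\mathbf A}^2\le(1-c^{\,d-1})\,\|\mathbf e_{\rm old}\|_{\mathbf A}^2 .$$

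The proof occupies Appendices A and B. Separability is needed only for the preconditioner, as the next statement shows.

**Corollary 1.** *Let $\mathbf A$ have the form (2). Suppose that $\widetilde{\mathbf A}$ has $O(N)$ nonzero entries and that, for a known $\Gamma$ and all $\mathbf v,\mathbf y$,*
$$\mathbf v^T\boldsymbol\Pi\widetilde{\mathbf A}\mathbf v\ge\|\mathbf v\|_{\mathbf A}^2,\qquad |\mathbf y^T\boldsymbol\Pi\widetilde{\mathbf A}\mathbf v|\le\Gamma\|\mathbf y\|_{\mathbf A}\|\mathbf v\|_{\mathbf A}. \tag{6}$$
*Then, for $0<\delta<1/2$, the system $\widetilde{\mathbf A}\mathbf x=\mathbf b$ can be solved to relative error $\delta$ in $\|\cdot\|_{\mathbf A}$ with $O(N\log(1/\delta))$ operations. The constant depends only on $d$, $\Gamma$ and the sparsity bound.*

*Proof.* By (6), $\|\mathbf I-\Gamma^{-2}\mathbf A^{-1}\widetilde{\mathbf A}\|_{\mathbf A}^2\le1-\Gamma^{-2}$. Replace $\mathbf A^{-1}$ by enough cycles to reach relative error $1/(4\Gamma)$. The iteration then contracts by a factor of at most $1-1/(4\Gamma^2)$. ∎

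### 3.3 Coarsening by a fixed factor

Our hierarchy may remove a single line at a time. On some meshes this is unavoidable, even if lines are relaxed in both directions. By a *line sweep* we mean an exact relaxation of each line of one direction, in any order.

**Theorem 2.** *For all integers $n\ge3$, $\nu\ge1$ and every $\delta>0$, there is an $n\times n'$ tensor-product mesh on which the five-point Laplacian, with a Neumann condition on one side and Dirichlet conditions on the others, has the following property. Let $V\subset\mathbb R^n$ be any subspace of codimension at least two. Every cycle consisting of $\nu$ line sweeps and an exact Galerkin correction from a subspace of $V\otimes\mathbb R^{n'}$ has energy-norm contraction factor at least $1-\delta$.*

This includes Galerkin two-grid methods that keep every second point, with any tensor-product interpolation. The proof is in Appendix C.

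## 4 Convection-dominated problems

Under strong convection the weights $\boldsymbol\Pi$ vary exponentially. A small energy error then says little about the solution downstream. We therefore apply the cycle on overlapping windows in which the weights vary moderately. Sweeping subdomains along the flow is a classical idea (see, e.g., [18]). Here the weights determine both the subdomains and their order.

For a power of two $H\ge2$, define the *band* of index $i$ in direction $k$ as $\lfloor\log_H\pi_k(i)\rfloor$. For each tuple $\mathbf a=(a_1,\dots,a_d)$ of attained bands, the *window* $W_{\mathbf a}$ consists of the grid points whose $k$-th band is $a_k$ or $a_k-1$ for every $k$. On a window, the principal submatrix of (2) decouples into boxes, each again of the form (2).

> **Algorithm 2. Sweep over windows.**
>
> Set $\hat{\mathbf x}=0$. For each $\mathbf a$, in decreasing lexicographic order:
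> 1. Solve the residual equation on $W_{\mathbf a}$ approximately, by $O(\log H)$ cycles on each box.
> 2. Add the correction to $\hat{\mathbf x}$ on all of $W_{\mathbf a}$.

The same procedure handles a standard nonseparable problem. Consider
$$-\epsilon\Delta u+\sum_k\alpha_k(x)\,\partial_ku=f\quad\text{on }(0,1)^d$$
with Dirichlet conditions. Assume that each $\alpha_k$ has Lipschitz constant at most $\beta''$ and that
$$0<2\beta\le\alpha_k\le\beta',\qquad 0<\epsilon\le1,\qquad \epsilon\beta''\le\beta^2 . \tag{7}$$
Take any tensor-product mesh. In each direction, with steps $h_i$ and $\bar h_i=(h_i+h_{i+1})/2$, use the upwind difference
$$\frac1{\bar h_i}\left[\epsilon\frac{u_i-u_{i-1}}{h_i}-\epsilon\frac{u_{i+1}-u_i}{h_{i+1}}+\alpha_k\,(u_i-u_{i-1})\right], \tag{8}$$
where $\alpha_k$ is evaluated at the grid point. In general, the resulting matrix cannot be symmetrized by a diagonal scaling. For this problem, Algorithm 2 takes its bands from the separable matrix $\mathbf A_0$ obtained with $\alpha_k\equiv\beta$. In step 1 it uses the iteration of Corollary 1.

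**Theorem 3.** *Fix $d$ and let $0<\delta<1/2$. With a suitable $H$, Algorithm 2 achieves $\|\hat{\mathbf x}-\mathbf x\|_\infty\le\delta\|\mathbf x\|_\infty$ at the following cost, setup included.*

1. *Suppose $\mathbf A$ has the form (2), every $\mathbf T_k$ has nonnegative row sums, and a bound $\kappa\ge\|\mathbf A\|_\infty\|\mathbf A^{-1}\|_\infty$ is given. Then the cost is $O(N\log(N\kappa/\delta))$, with a constant depending only on $d$.*
2. *Suppose $\mathbf A$ is the scheme (8) under assumptions (7), on a mesh with smallest step $h$. Then the cost is $O(N\log(1/(h\delta)))$, with a constant depending only on $d,\beta,\beta'$. In particular, the bound is uniform in $\epsilon$.*

Appendix D contains the proof and the choice of $H$.

## 5 Examples

### 5.1 Stretched grids

The anisotropic and stretched-grid problems of [3, Sections 4.1 and 5.7] have the form (2), up to sign. Theorem 1 covers all their parameter values at once.

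More generally, discretize $-\operatorname{div}(a\nabla u)+\sigma u$ on a box by multilinear elements, with Dirichlet conditions. Suppose the measurable matrix coefficient satisfies $\xi^Ta\xi\ge|\xi|^2$ and $\|a\|\le\Gamma_0$. A one-dimensional mass matrix lies between one third of its lumped version and the lumped version itself. Thus, after row scaling, (6) holds with $\Gamma=3^d\Gamma_0$ relative to the lumped discretization of $-\Delta+\sigma$.

Corollary 1 therefore gives linear work per digit on every tensor-product mesh, uniformly in $\sigma\ge0$. Shishkin, Bakhvalov, geometric and Gauss–Lobatto meshes are special cases.

### 5.2 Boundary and inner layers

The operators $-\epsilon\Delta+\partial_x+\partial_y$ and $-(\epsilon\Delta+x\partial_x+y\partial_y)$ of [3, Sections 5.5 and 5.6] are separable. Central differences give matrices of the form (2) when $h<2\epsilon$, which holds on the fine grids used there. Upwind differences do so for every $\epsilon>0$. Theorem 1 and the first part of Theorem 3 apply, with no Péclet restriction on the coarse levels.

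### 5.3 Comparison with other solvers

Direct methods for separable systems use $O(N\log^{d-1}N)$ operations [19, 20]. For symmetric diagonally dominant systems, linear work per digit is known on planar graphs [21]. On general graphs it is known up to powers of $\log\log N$ with randomization [22], or after a superlinear setup [23]. Nonsymmetric diagonally dominant systems have randomized solvers with polylogarithmic overhead [24].

For $d=2$, the order of work in Theorem 1 is therefore available from [21] after symmetrization. What is new there is that a plain V-cycle attains it. For $d\ge3$, we know of no earlier method with linear setup and linear work per digit on the whole class (2).

## 6 Conclusions

The robustness sought in [3] can be achieved for every separable matrix of the form (2). Belief propagation is needed only on lines, where it is exact. The decisive step is the choice of coarse grids, for which a greedy variance criterion suffices.

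We have not optimized the constant $c$, studied rounding errors or run experiments. Our theorems do not analyze the loopy GaBP sweeps of [3]. They also give no uniform bound for nearly degenerate mixed derivatives or strongly recirculating flows.

## References

1. U. Trottenberg, C. W. Oosterlee, A. Schüller. *Multigrid*. Academic Press, 2001.
2. O. Shental, P. H. Siegel, J. K. Wolf, D. Bickson, D. Dolev. Gaussian belief propagation solver for systems of linear equations. *ISIT*, 2008.
3. V. Fanaskov. Gaussian belief propagation solvers for nonsymmetric systems of linear equations. arXiv:1904.04093, 2019.
4. R. Stevenson. Robustness of multi-grid applied to anisotropic equations on convex domains and on domains with re-entrant corners. *Numer. Math.* 66, 1993.
5. J. H. Bramble, X. Zhang. Uniform convergence of the multigrid V-cycle for an anisotropic problem. *Math. Comp.* 70, 2001.
6. S. Börm, R. Hiptmair. Analysis of tensor product multigrid. *Numer. Algorithms* 26, 2001.
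7. S. Beuchler, R. Schneider, C. Schwab. Multiresolution weighted norm equivalences and applications. *Numer. Math.* 98, 2004.
8. K. Brix, M. Campos Pinto, C. Canuto, W. Dahmen. Multilevel preconditioning of discontinuous Galerkin spectral element methods. Part I. *IMA J. Numer. Anal.* 35, 2015.
9. S. MacLachlan, N. Madden. Robust solution of singularly perturbed problems using multigrid methods. *SIAM J. Sci. Comput.* 35, 2013.
10. M. A. Olshanskii, A. Reusken. Convergence analysis of a multigrid method for a convection-dominated model problem. *SIAM J. Numer. Anal.* 42, 2004.
11. S. MacLachlan, N. Madden, T. A. Nhan. A boundary-layer preconditioner for singularly perturbed convection diffusion. *SIAM J. Matrix Anal. Appl.* 43, 2022.
12. H. Wu, Z. Chen. Uniform convergence of multigrid V-cycle on adaptively refined finite element meshes for second order elliptic problems. *Sci. China Ser. A* 49, 2006.
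13. J. Xu, L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.* 15, 2002.
14. H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.* 59, 2017.
15. H. Gottschalk, K. Kahl. Coarsening in algebraic multigrid using Gaussian processes. *Electron. Trans. Numer. Anal.* 54, 2021.
16. J. Larsson, F. S. Lien, E. Yee. Conditional semicoarsening multigrid algorithm for the Poisson equation on anisotropic grids. *J. Comput. Phys.* 208, 2005.
17. J. Sacks, W. J. Welch, T. J. Mitchell, H. P. Wynn. Design and analysis of computer experiments. *Statist. Sci.* 4, 1989.
18. T. P. Mathew. Uniform convergence of the Schwarz alternating method for solving singularly perturbed advection-diffusion equations. *SIAM J. Numer. Anal.* 35, 1998.
19. P. N. Swarztrauber. A direct method for the discrete solution of separable elliptic equations. *SIAM J. Numer. Anal.* 11, 1974.
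20. T. Rossi, J. Toivanen. A parallel fast direct solver for block tridiagonal systems with separable matrices of arbitrary dimension. *SIAM J. Sci. Comput.* 20, 1999.
21. I. Koutis, G. L. Miller. A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians. *SODA*, 2007.
22. A. Jambulapati, A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. *SODA*, 2021.
23. Y. T. Lee, R. Peng, D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.
24. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.
25. B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.* 44, 1972.

## Appendix A. Stability of the coarse grids

In Appendices A and B, $\lesssim$ denotes an inequality up to an absolute constant. We write $K_B$ and $M_B$ for the parts of $K$ and $M$ that come from a set $B$.

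**Proposition A.1.** *Let $J=(a,b)$ be a cell, $\tau=\tau(J)$, and $\rho(q)=\operatorname{dist}(q,\{a,b\})/|J|$.*

*(i) If $v$ vanishes outside $J$, then $M(v)\le3\tau K(v)$.*

*(ii) $\sum_{q\in J}m_q\rho(q)^{3/2}\le17\tau/|J|$.*

*(iii) Let $p$ be the split point of $J$, $g=g_J(p)$, $0<\theta\le1$, and $B=\{t\in J:|t-p|\le3g\theta\}$. For every $v$,*
$$v(p)^2\le6g\theta\,K_B(v)+\frac{30g}{\tau\theta}\,M_B(v).$$

*Proof.* We may assume that $J$ contains a node. Introduce the coordinate $s=\log\frac{t-a}{b-t}$. Then $dt=g_J\,ds$ and $\frac{d}{ds}\log g_J=-\tanh(s/2)$. Define
$$\nu=\sum_{q\in J}m_qg_J(q)\,\delta_{s(q)},\qquad F(s)=\int e^{-|s-s'|}\,d\nu(s').$$
Direct substitution gives $g_J(p)\psi_{J,p}(q)^2=g_J(q)e^{-|s(p)-s(q)|}$ for all $p,q\in J$. Hence $f_J(p)=F(s(p))$. Also,
$$F''=F-2\nu,\qquad |F'|\le F, \tag{9}$$
with the first identity in the sense of distributions. The function $F$ is convex between atoms and vanishes at infinity, so its maximum is attained at an atom. Therefore $\max_{\mathbb R}F=\tau$.

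(i) Write $v=\sqrt{g_J}\,w(s)$, so that $w$ decays exponentially. Integration by parts gives
$$K(v)=\int\Big(w'-\tfrac12\tanh(s/2)\,w\Big)^2ds=\int\Big(w'^2+\tfrac14w^2\Big)ds .$$
By (9),
$$M(v)=\int w^2d\nu=\frac12\int(Fw^2+2F'ww')\,ds\le\frac\tau2\int(w^2+2|ww'|)\,ds .$$
The last integrand is at most $5(w'^2+w^2/4)$.

(ii) Evaluating $F$ at the midpoint of a unit interval shows that the interval has $\nu$-measure at most $e^{1/2}\tau$. We have $g_J=|J|\rho(1-\rho)$ and $\rho\le\min(1/2,e^{-|s|})$. Thus
$$\sum_{q\in J}m_q\rho(q)^{3/2}\le\frac2{|J|}\int e^{-|s|/2}d\nu\le\frac{4e^{1/2}}{1-e^{-1/2}}\frac{\tau}{|J|}\le\frac{17\tau}{|J|}.$$

(iii) Put $s_0=s(p)$ and $\zeta(s)=(\theta-|s-s_0|)_+$. Since $s_0$ maximizes $F$,
$$\int\zeta F''=F(s_0+\theta)+F(s_0-\theta)-2F(s_0)\le0 .$$
On the support of $\zeta$ we have $F\ge\tau/e$. Hence (9) gives $2\int\zeta\,d\nu\ge\tau\theta^2/e$, and so
$$\nu([s_0-\theta,s_0+\theta])\ge\frac{\tau\theta}{2e}.$$
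On this interval $g_J\le eg$. The corresponding nodes therefore lie in $B$, and their total mass is at least $\tau\theta/(2e^2g)\ge\tau\theta/(15g)$. Each such node $q$ satisfies $v(p)^2\le2v(q)^2+6g\theta K_B(v)$. Average this inequality with weights $m_q$. ∎

**Proposition A.2.** *For every $\ell$ and every $v\in V_\ell$,*
$$\sum_{p\in X_\ell}v(p)^2\big(K(\varphi_p^\ell)+4^\ell M(\varphi_p^\ell)\big)\lesssim K(v)+4^\ell M(v).$$

*Proof.* Assume that $X_\ell$ is nonempty, and put
$$S=\sum_pv(p)^2K(\varphi_p^\ell)=\sum_{J=(a,b)}\frac{v(a)^2+v(b)^2}{|J|},$$
where the last sum runs over the cells of $X_\ell$.

For such a cell $J$, let $p$ be the split point of its parent $I$. Then $p$ is an endpoint of $J$ and $g_I(p)\le|J|$. Let $J'$ be the other cell of $X_\ell$ adjacent to $p$. The term of $S$ belonging to $J$ is at most $3v(p)^2/|J|+2K_J(v)$. There are two cases.

If $|J'|\le|J|/10$, then $3v(p)^2/|J|\le0.3\,v(p)^2/|J'|$. The pair $(p,J')$ determines $J$, so these contributions sum to at most $0.3S$.

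Otherwise, apply Proposition A.1(iii) to $I$ with $\theta=1/30$. The set $B$ lies in $J\cup\{p\}\cup J'$, and (5) gives
$$v(p)^2/|J|\le900\big(K_B(v)+4^\ell M_B(v)\big).$$
Each point lies in at most four of these sets $B$. Summing over both cases and absorbing $0.3S$, we obtain $S\lesssim K(v)+4^\ell M(v)$.

It remains to bound the mass terms. At a point of a cell $(a,b)$, one of the two hats equals $\rho$. Consequently,
$$v(a)^2(\varphi_a^\ell)^2+v(b)^2(\varphi_b^\ell)^2\le2v^2+3\big(v(a)^2+v(b)^2\big)\rho^2 .$$
Proposition A.1(ii) and (5) now give $\sum_pv(p)^2M(\varphi_p^\ell)\le2M(v)+51\cdot4^{-\ell}S$. ∎

For the rest of the one-dimensional argument, fix $\lambda>0$. Define the integer $L$ by $4^L\le\lambda<4^{L+1}$, and write
$$\langle v,y\rangle=v^T(\mathbf K+\lambda\mathbf M)y,\qquad \|v\|^2=\langle v,v\rangle .$$
The next estimate controls cells that remain undivided for many levels.

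**Proposition A.3.** *Let $\ell\le L$ and $a,b\in X_\ell$. If $J=(a,b)$ is a cell of both $X_\ell$ and $X_L$, then*
$$|\langle\varphi_a^\ell,\varphi_b^\ell\rangle|\lesssim2^{-(L-\ell)/6}\,\|\varphi_a^\ell\|\,\|\varphi_b^\ell\| .$$

*Proof.* Both hats have squared norm at least $1/|J|$. Put $Y=|J|\max(\|\varphi_a^\ell\|^2,\|\varphi_b^\ell\|^2)\ge1$. Then
$$|J|\,\|\varphi_a^\ell\|\,\|\varphi_b^\ell\|\ge Y^{1/2}.$$
Since $\lambda\tau(J)\le4$, Hölder's inequality and Proposition A.1(ii) give
$$\begin{aligned}|J|\,|\langle\varphi_a^\ell,\varphi_b^\ell\rangle|&\le1+\lambda|J|\sum_{q\in J}m_q\rho(1-\rho)\\&\le1+68^{2/3}\Big(\lambda|J|\sum_{q\in J}m_q(1-\rho)^3\Big)^{1/3}\lesssim Y^{1/3}.\end{aligned}$$
In the last step we used $(1-\rho)^3\le(\varphi_a^\ell)^2+(\varphi_b^\ell)^2$.

Let $p\in\{a,b\}$ be the split point of the parent of $J$. Apply Proposition A.1(iii) to that parent, with $v=\varphi_p^\ell$ and $\theta=2^{\ell-L}$. By (5),
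$$1\le30|J|\theta\big(K(\varphi_p^\ell)+4^LM(\varphi_p^\ell)\big)\le30\,\theta Y .$$
Thus $Y^{-1/6}\lesssim2^{-(L-\ell)/6}$. ∎

## Appendix B. Convergence and cost of the V-cycle

We first prove an inequality for arbitrary corrections. This will allow inexact solves in the recursion.

**Proposition B.1.** *Let $e_0\in\mathbb R^n$, and let $e_j=e_{j-1}-z_j$, where $z_j$ is any multiple of $\varphi_j$. Put*
$$r_j=\frac{|\langle e_{j-1},\varphi_j\rangle|}{\|\varphi_j\|},\qquad D^2=\sum_{j=1}^m\big(r_j^2+\|z_j\|^2\big).$$
*Then $\|e_0\|^2\le C_0D^2$ for an absolute constant $C_0\ge1$. In particular, $C_0$ does not depend on $\lambda$.*

*Proof.* Let $\varphi_1,\dots,\varphi_k$ be the hats of level greater than $L$. We estimate the intermediate error $e_k$ by testing it against an arbitrary $v$.

*Decomposition of $v$.* Let $I_\ell$ denote linear interpolation on $X_\ell$. It is the $K$-orthogonal projection onto $V_\ell$. Put $w_\ell=(I_\ell-I_{\ell-1})v$. Applying Proposition A.1(i) cell by cell gives
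$$M(v-I_\ell v)\le3\cdot4^{-\ell}K(v),\qquad M(w_\ell)\le12\cdot4^{-\ell}K(w_\ell). \tag{10}$$
In particular, $\|I_Lv\|\lesssim\|v\|$.

Write $v=I_Lv+\sum_{\ell>L}w_\ell$. Expand $I_Lv$ in the hats of $X_L$, and each $w_\ell$ in the hats at the new points of $X_\ell$. This gives $v=\sum_jv_j$ with $v_j$ a multiple of $\varphi_j$. By Proposition A.2 and (10),
$$\sum_j\|v_j\|^2\lesssim\|I_Lv\|^2+\sum_{\ell>L}K(w_\ell)\lesssim\|v\|^2 . \tag{11}$$

*Estimate of $e_k$.* We have the identity
$$\langle e_k,v\rangle=\sum_j\langle e_{j-1},v_j\rangle-\sum_{j\le i\le k}\langle z_i,v_j\rangle+\sum_{k<i<j}\langle z_i,v_j\rangle .$$
By (11), the first sum is $\lesssim D\|v\|$ in absolute value. The remaining pairs fall into three groups.

1. *The two hats have the same level.* Each hat interacts with at most three hats of its level. By (11), these pairs contribute $\lesssim D\|v\|$.

2. *The hat $\varphi_i$ has level $\ell>L$, and $\varphi_j$ has a greater level.* Let $Z_\ell\in V_\ell$ be the sum of the corrections of level $\ell$, so that $\|Z_\ell\|^2\le3D^2$. For fixed $\ell$, these pairs sum to $\langle Z_\ell,v-I_\ell v\rangle$. Its $K$-part vanishes. By (10), its mass part is at most
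$$\|Z_\ell\|\big(\lambda M(v-I_\ell v)\big)^{1/2}\lesssim2^{L-\ell}D\|v\|$$
in absolute value. This is summable over $\ell>L$.

3. *The hat $\varphi_i$ has level $\ell\le L$, and $\varphi_j$ has a smaller level.* If $v_j\ne0$, then $\varphi_j$ is a hat of $X_L$. By nestedness it is also a hat of $X_\ell$. It interacts with $\varphi_i$ only if their peaks are the endpoints of one cell, which is then a cell of both grids. For fixed $\ell$, each hat occurs in at most two such pairs. Proposition A.3 and (11) bound their contribution by a constant times $2^{-(L-\ell)/6}D\|v\|$. This is summable over $\ell\le L$.

Taking $v=e_k$ yields $\|e_k\|\lesssim D$. Finally,
$$\|e_{j-1}\|^2-\|e_j\|^2=2\langle e_{j-1},z_j\rangle-\|z_j\|^2\le r_j^2,$$
so $\|e_0\|^2\le\|e_k\|^2+D^2\lesssim D^2$. ∎

**Proof of Theorem 1.** Set $c=1/(5C_0)$ and argue by induction on $d$. For $d=1$ the solve is exact.

For $d\ge2$, expand in an $\mathbf M'$-orthonormal basis of solutions of $\mathbf K'y=\lambda\mathbf M'y$. The matrix $\mathcal A$ becomes a direct sum of matrices $\mathbf K+\lambda\mathbf M$ with $\lambda>0$. Let $P_j$ be the $\mathcal A$-orthogonal projection onto $\varphi_j\otimes\mathbb R^{N/n_1}$. In each summand it is the projection onto $\varphi_j$.

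Let $\mathbf e_j$ and $\mathbf z_j$ be the errors and corrections in Algorithm 1. Summing Proposition B.1 over the eigenvectors gives
$$\|\mathbf e_0\|_{\mathcal A}^2\le C_0\sum_j\big(\|P_j\mathbf e_{j-1}\|_{\mathcal A}^2+\|\mathbf z_j\|_{\mathcal A}^2\big).$$
The exact correction at step $j$ is $P_j\mathbf e_{j-1}$. By the induction hypothesis,
$$\|P_j\mathbf e_{j-1}-\mathbf z_j\|_{\mathcal A}^2\le(1-c^{\,d-2})\|P_j\mathbf e_{j-1}\|_{\mathcal A}^2 .$$
It follows that $\|\mathbf z_j\|_{\mathcal A}\le2\|P_j\mathbf e_{j-1}\|_{\mathcal A}$ and that
$$\|\mathbf e_{j-1}\|_{\mathcal A}^2-\|\mathbf e_j\|_{\mathcal A}^2\ge c^{\,d-2}\|P_j\mathbf e_{j-1}\|_{\mathcal A}^2 .$$
Summing over $j$ proves $\|\mathbf e_0\|_{\mathcal A}^2-\|\mathbf e_m\|_{\mathcal A}^2\ge c^{\,d-1}\|\mathbf e_0\|_{\mathcal A}^2$.

*Setup.* The transformation of Section 2.1 costs $O(dN)$. Direction $k<d$ requires $n_k$ splits, each costing $O(n_k)$. Since $n_k^2\le n_kn_d\le N$, the total is $O(dN)$.

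*One cycle.* For each point of the current grid, store the residual tested against its hat. This is a vector of length $N/n_1$. A relaxation changes at most three of these vectors. To pass to the next coarser distinct grid, delete points one at a time. Each deletion adds multiples of one residual vector to its two neighbours and changes $O(1)$ entries of the tridiagonal Galerkin matrices.

On the way up, reinsert the points by linear interpolation and add the stored corrections at their levels. There are $O(n_1)$ vector operations in all. The cost per unknown therefore satisfies $\omega_d\le3\omega_{d-1}+O(d)$, which gives $\omega_d=O(3^d)$. ∎

## Appendix C. Failure of coarsening by a fixed factor

We prove Theorem 2. Put $\eta=\delta/(\nu+1)$ and let $R$ be a large integer. Constants in $O(\cdot)$ may depend on $n$ and $\eta$ only.

In the first direction take steps $R^{-1},\dots,R^{-n}$, with the Neumann condition at the fine end. The untransformed stiffness form and lumped masses satisfy
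$$K(v)=\sum_{j=1}^nR^j(\Delta_jv)^2,\qquad \tfrac12R^{-j}\le m_j\le R^{-j},$$
where $\Delta_jv=v_j-v_{j-1}$ and $v_0=0$. In the second direction take a uniform mesh on $[0,\pi]$ with step $h'$. For small $h'$ and $1\le i<n$, the sampled function $\sin(R^iy)$ is an eigenvector with eigenvalue $\lambda_i\in[R^{2i}/2,R^{2i}]$. Normalize it in $\mathbf M'$ and call it $y_i$.

Let $\chi_i$ be the indicator vector of $\{j\ge i\}$, and put $\mathbf u_i=\chi_i\otimes y_i$. Write $\langle\cdot,\cdot\rangle_i$ for the inner product of $\mathbf K+\lambda_i\mathbf M$. Then $\|\mathbf u_i\|_{\mathcal A}^2=\|\chi_i\|_i^2\ge R^i$.

*The coarse space misses some $\mathbf u_i$.* Suppose that for each $i$ the $\langle\cdot,\cdot\rangle_i$-projection of $\chi_i$ onto $V$ has norm at least $\eta\|\chi_i\|_i$. Then there are vectors $v^i\in V$ with
$$\langle v^i,\chi_i\rangle_i=R^i,\qquad \|v^i\|_i^2\le R^i/\eta^2 .$$
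The mass term gives $v^i_j=O(R^{-1/2})$ for $j<i$. The stiffness term gives $\Delta_jv^i=O(R^{-1/2})$ for $j>i$, and $\Delta_iv^i=O(1)$. The normalization now reads
$$1=(1+\lambda_im_iR^{-i})\,\Delta_iv^i+O(R^{-1/2}).$$
Hence $\Delta_iv^i\ge1/3$ for large $R$, and the matrix $(\Delta_jv^i)_{i,j<n}$ is strictly diagonally dominant. This forces $\dim V\ge n-1$, a contradiction.

So, for some $i$, the coarse correction moves $\mathbf u=\mathbf u_i$ by at most $\eta\|\mathbf u\|_{\mathcal A}$. The required size of $R$ does not depend on $V$.

*Line sweeps hardly move $\mathbf u$.* The vector $(\mathbf K+\lambda_i\mathbf M)\chi_i$ vanishes for $j<i-1$ and has entries $O(R^i)$ elsewhere. At those other indices, the diagonal of $\mathbf K+\lambda_i\mathbf M$ is at least $R^{i+1}/4$. The projections $P$ onto the lines with fixed first index therefore satisfy
$$\sum_P\|P\mathbf u\|_{\mathcal A}^2=O(R^{-1})\,\|\mathbf u\|_{\mathcal A}^2 .$$
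For the lines of the other direction, the corresponding sum is at most $\tfrac12h'^2\|(\mathbf K+\lambda_i\mathbf M)\chi_i\|_{\mathbf M^{-1}}^2$. Choose $R$ large and then $h'$ small, so that both sums are at most $\eta^2\|\mathbf u\|_{\mathcal A}^2$ for every $i$.

Let $\mathbf z_j$ be the corrections of a sweep applied to $\mathbf u$, and let $\mathbf Z$ be their sum. The energy decreases by $\sum_j\|\mathbf z_j\|_{\mathcal A}^2$, so
$$\|\mathbf Z\|_{\mathcal A}^2+\sum_j\|\mathbf z_j\|_{\mathcal A}^2=2\mathbf u^T\mathcal A\mathbf Z\le2\eta\|\mathbf u\|_{\mathcal A}\Big(\sum_j\|\mathbf z_j\|_{\mathcal A}^2\Big)^{1/2}.$$
Thus $\|\mathbf Z\|_{\mathcal A}\le\eta\|\mathbf u\|_{\mathcal A}$.

The cycle is a product of $\nu+1$ nonexpansive linear maps, each moving $\mathbf u$ by at most $\eta\|\mathbf u\|_{\mathcal A}$. It therefore moves $\mathbf u$ by at most $\delta\|\mathbf u\|_{\mathcal A}$. ∎

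## Appendix D. Convergence in the maximum norm

We prove the two parts of Theorem 3 in turn.

### D.1 Separable matrices

Let $H$ be the least power of two with $H\ge2dN^2\kappa/\delta$. Consider the killed random walk with transition matrix $\mathbf I-\operatorname{diag}(\mathbf A)^{-1}\mathbf A$. Call a trajectory *bad* if, in some direction, its band falls at least two below an earlier value.

*Bad trajectories are rare.* Fix a direction, with factor $\mathbf T$ and weights $\pi$, and indices $i,j$ with $\pi_j\le\pi_i/H$. Suppose $i<j$; the other case is symmetric. Put
$$\gamma_l=\pi_l|T_{l,l+1}|,\qquad \gamma_*=\Big(\sum_{l=i}^{j-1}\gamma_l^{-1}\Big)^{-1}\le\gamma_{j-1}\le\pi_jT_{jj}.$$
Define a function $\phi$ of this coordinate alone. It equals $0$ up to $i$, equals $1$ from $j$ onward, and has increments $\phi_{l+1}-\phi_l=\gamma_*/\gamma_l$ in between. Since all row sums are nonnegative,
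$$\mathbf A\phi\ge-\frac{\gamma_*}{\pi_i}\mathbf 1\ge-\frac{\|\mathbf A\|_\infty}{H}\mathbf 1 . \tag{12}$$
Hence $\phi+H^{-1}\|\mathbf A\|_\infty\mathbf A^{-1}\mathbf 1$ is nonnegative and superharmonic for the walk. It is at least $1$ at index $j$ and at most $\kappa/H$ at index $i$.

By optional stopping, the probability of visiting $i$ and later $j$ is at most $\kappa/H$. From any starting point, a trajectory is therefore bad with probability at most $dN^2\kappa/H\le\delta/2$.

*Exact window solves.* An exact solve on $W$ replaces the error at each point by its expected value at the walk's first position outside $W$, with value zero after killing. For the whole sweep, the walk is run through the windows in the reverse order, that is, with $\mathbf a$ increasing. At each stage it continues until it is outside the current window.

Let $\bar{\mathbf a}$ be the tuple of running maxima of the bands. It never decreases, and a trajectory that is not bad always lies in $W_{\bar{\mathbf a}}$ while alive. By induction, after stage $\mathbf a$ such a trajectory is either killed or has $\bar{\mathbf a}>\mathbf a$ lexicographically. After the last stage it must be killed. So the exact sweep has maximum norm at most $\delta/2$.

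*Inexact solves.* On a window, the diagonal entries of $\boldsymbol\Pi$ differ by a factor of at most $H^{2d}$. By interlacing, the eigenvalues of the window matrix lie in $[\|\mathbf A^{-1}\|_\infty^{-1},\|\mathbf A\|_\infty]$. A relative energy error $\eta$ therefore implies a relative maximum error of at most $(N\kappa H^{2d})^{1/2}\eta$.

The exact correction has maximum norm at most $2\|\mathbf e\|_\infty$. By Theorem 1, $O(\log H)$ cycles compute it within $\delta\|\mathbf e\|_\infty/(4N)$. Exact steps are nonexpansive in the maximum norm, and there are at most $N$ windows. The accumulated relative perturbation is at most $(1+\delta/(4N))^N-1\le\delta/2$.

Each grid point lies in at most $2^d$ windows. On each box we number the directions so that the longest is last, which makes its setup linear. The total cost is $O(N\log H)$. ∎

### D.2 Variable flows

*Verification of (6).* In each direction, the weights of $\mathbf A_0$ are $\pi_i=\bar h_iw_i$, where
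$$w_0=1,\qquad w_i=\frac{w_{i-1}}{1+\beta h_i/\epsilon}.$$
Along a grid line, omitting the weights of the other directions, the energy of $\mathbf A_0$ is
$$E(v)=\sum_{i=1}^{n+1}c_i(v_i-v_{i-1})^2,\qquad c_i=w_i(\epsilon/h_i+\beta).$$
The contribution of this line to the form of $\boldsymbol\Pi(\mathbf A-\mathbf A_0)$ is
$$Q(v,y)=\sum_{i=1}^nw_i\,\tilde\alpha_i\,(v_i-v_{i-1})\,y_i ,$$
where $\tilde\alpha_i\in[\beta,\beta']$ is the value of $\alpha_k-\beta$ at the $i$-th point.

By (7),
$$\tilde\alpha_{i+1}\le\tilde\alpha_i+\beta''h_{i+1}\le\tilde\alpha_i(1+\beta h_{i+1}/\epsilon),$$
so $w_i\tilde\alpha_i$ is nonincreasing. Summation by parts gives
$$Q(v,v)\ge\tfrac12\sum_iw_i\tilde\alpha_i(v_i^2-v_{i-1}^2)\ge0 .$$

For boundedness we use the weighted Hardy inequality [25]. If $y_0=0$, $\omega_i\ge0$ and $c_i>0$, then
$$\sum_i\omega_iy_i^2\le4\max_i\Big[\Big(\sum_{l\ge i}\omega_l\Big)\Big(\sum_{l\le i}c_l^{-1}\Big)\Big]\sum_ic_i(y_i-y_{i-1})^2 .$$
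Take $\omega_i=\beta^2w_i^2/c_i=\beta w_i(1-w_i/w_{i-1})$. Then $\omega_i\le\beta\min(w_i,\,w_{i-1}-w_i)$, so $\sum_{l\ge i}\omega_l\le2\beta w_i$. Also $c_i^{-1}=(w_i^{-1}-w_{i-1}^{-1})/\beta$, so $\sum_{l\le i}c_l^{-1}\le1/(\beta w_i)$. It follows that $\sum_i\omega_iy_i^2\le8E(y)$. By the Cauchy–Schwarz inequality,
$$|Q(v,y)|\le\frac{3\beta'}{\beta}\sqrt{E(v)E(y)} .$$

Summing over lines and directions shows that $\mathbf A$ satisfies (6) relative to $\mathbf A_0$, with $\Gamma=1+3\beta'/\beta$. The same inequalities hold on every window.

*Conditioning.* In one direction, define $\xi_{n+1}=0$ and
$$(\epsilon/h_i+\beta)\,\xi_i=\bar h_i+\epsilon\xi_{i+1}/h_{i+1}.$$
Then $\xi_i>0$ for $i\le n$, and summing these equations gives $\beta\sum_i\xi_i\le1$. The increasing function $u_i=\xi_1+\dots+\xi_i$, extended as a constant in the other directions, satisfies $\mathbf Au\ge\mathbf A_0u\ge\mathbf 1$. Both inverses therefore have maximum norm at most $1/\beta$. Both condition numbers are at most $\kappa=Ch^{-2}$, for some $C\ge1$ depending only on $d,\beta,\beta'$.

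*The sweep.* Choose $H$ as in Section D.1. For $j<i$ we have $\pi_j/\pi_i\ge h>1/H$. A bad move must therefore go from $i$ to some $j>i$. The corresponding function $\phi$, built from $\mathbf A_0$, is nonnegative and nondecreasing. Hence $\mathbf A\phi\ge\mathbf A_0\phi$, and (12) still holds.

The rest of Section D.1 applies with the energy norm of $\mathbf A_0$ and with Corollary 1 in place of Theorem 1. Since $N\le h^{-d}$, we have $\log H=O(\log(1/(h\delta)))$. ∎
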